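\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\begin{document}

\title{A short proof of the PTAS for TSP with disjoint\\ disk-like neighborhoods in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Euclidean TSP with neighborhoods (TSPN), one looks for a shortest closed curve that meets each of $k$ given regions in the plane. Spirkl \cite{spirkl}, completing an argument of Dumitrescu and Mitchell \cite{dm}, showed that guillotine subdivisions give a PTAS for disjoint unit disks and for disk-like regions. Bodlaender et al.\ \cite{bod} reach a PTAS through Arora's dissection.

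We give a short proof for disjoint regions of diameter at most $1$ and area at least a fixed constant, which covers both classes. It inserts the lines of a grid in random order. One elementary probability estimate then replaces the favorable cuts and charging scheme of the first approach, as well as the quadtree and portals of the second. No approximation result for the ordinary TSP is assumed. The same estimate also proves Spirkl's theorem on grid-rounded guillotine subdivisions for disjoint unit disks, with its original parameters.
\end{abstract}

\section{TSP among Disk-like Regions}

\subsection{Problem Definition and Background}

An instance of the TSPN consists of compact regions $R_1,\dots,R_k\subseteq\mathbb{R}^2$. A \textbf{tour} is a closed curve meeting all of them, and $L^*$ denotes the length of a shortest tour. Following \cite{dm}, we assume that the regions are given by their boundaries, made of algebraic arcs of constant degree. Disks and polygons are the main examples.

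\begin{definition}[\cite{mitchell-fat,elb,spirkl}]
A region $R$ is \textbf{$\alpha$-fat} if some disk of diameter $\diam(R)/\alpha$ fits inside it. It is \textbf{$\alpha$-fat$_E$} if it covers at least a fraction $1/\alpha$ of each disk that is centered in $R$ and does not contain $R$.

Disjoint connected regions are \textbf{disk-like} if, for positive constants $d_1,d_2,\alpha,r$, each has diameter in $[d_1,d_2]$, is $\alpha$-fat or $\alpha$-fat$_E$, and has perimeter at most $r$ times its diameter.
\end{definition}

With either kind of fatness, $R$ has area $\Omega(\diam(R)^2)$. After scaling, disk-like regions therefore have diameter at most $1$ and area at least a constant $A>0$. Together with disjointness, this is all we will use.

\subsection{Earlier Approaches}

The approximation schemes of Arora \cite{arora} and Mitchell \cite{mitchell-tsp} for the Euclidean TSP divide a bounding box recursively and apply dynamic programming. For neighborhoods, a dividing line can meet many regions, and there are too many ways to decide which side visits which of them.

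Dumitrescu and Mitchell \cite{dm} add a segment of the line that visits most of these regions. Spirkl \cite{spirkl} pointed out that connecting this segment to the tour can damage the recursive structure. Her repair needs a stronger form of Mitchell's favorable cut lemma, a charging scheme that passes charges on recursively, and four further lemmas to keep the construction on a grid. Its outcome \cite[Theorem~26]{spirkl} is then combined with Mitchell's dynamic program. The revised arXiv versions of \cite{dm,mitchell-fat} also use favorable cuts and charging, but add the connections after the dynamic program has finished.

Bodlaender et al.\ \cite{bod} start from Arora's framework, with its shifted quadtree and portals, and adapt it to the regions by means of a curved dissection. Chan and Jiang \cite{cj}, building on Chan and Elbassioni \cite{ce}, obtain a randomized PTAS for fat, weakly disjoint regions in doubling metrics by extending the PTAS for the TSP in those metrics.

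\subsection{Result}

We prove the main result of \cite{spirkl} in the following form.

\begin{theorem}\label{thm:ptas}
Fix $A>0$. Given $0<\eps\le1$ and $k$ disjoint regions in the plane, each of diameter at most $1$ and area at least $A$, a tour of length at most $(1+\eps)L^*$ can be computed deterministically in time $(k/\eps)^{\Oh(1/\eps)}$ times a polynomial in the input size. In particular, the TSPN has a PTAS for disjoint unit disks and for disk-like regions.
\end{theorem}

The whole proof is in Section~\ref{sec:ptas}. It rests on two ideas.
\begin{enumerate}[(A)]
\item We cut along all lines of a fine grid, in random order. The probability that a segment lies in a single cut is at most inversely proportional to its length. Thus the expected cost of patching a group of crossings is bounded independently of how far apart they are.
\item We fix a point in each region and attach it to the tour by a detour \emph{before} cutting. This point decides which subproblem the region belongs to. The detours are patched like the rest of the tour, so nothing becomes disconnected. Most of them are never touched, and these are removed at the end.
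\end{enumerate}
Section~\ref{sec:grid}, which is not needed for Theorem~\ref{thm:ptas}, derives \cite[Theorem~26]{spirkl} from (A). We neither use nor reprove the analysis of Mitchell's dynamic program in \cite[Theorem~12]{spirkl}; a simpler dynamic program takes its place.

Several ingredients are borrowed. The probability calculation in (A) is the one Paterson and Yao \cite{py} use for random binary space partitions; we are not aware of an earlier application to the TSP. Treating all but the outermost crossings of a cut together is Mitchell's idea \cite{mitchell-tsp}, and the rewiring is a form of Arora's patching lemma \cite{arora}. The dynamic program descends from these two papers. The packing argument and the candidate points come from \cite{dm}. Assigning whole regions to subproblems is in the spirit of \cite{bod}, and designated points of regions also appear in \cite{ce}.

\section{The Approximation Scheme}\label{sec:ptas}

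\subsection{Preliminaries}

In this section, the regions are as in Theorem~\ref{thm:ptas}, and hidden constants may depend on $A$. Put $C=18\pi/A\ge18$.

\begin{lemma}\label{lem:pack}
A curve that comes within distance $1$ of $j\ge C$ regions has length at least $j/C$.
\end{lemma}

\begin{proof}
A curve of length $\lambda$ is covered by at most $\lambda+1$ disks of radius $1$. The concentric disks of radius $3$ cover the $j$ regions, so $jA\le9\pi(\lambda+1)$. Hence $\lambda\ge2j/C-1\ge j/C$.
\end{proof}

Let $m\ge2C$ be an even integer. From each square of a grid of spacing $1/(2m)$ that meets $R_i$, pick one point of $R_i$. These $\Oh(m^2)$ points are the \textbf{candidates} of $R_i$. Choose any one of them as the \textbf{anchor} $a_i$.

A \textbf{candidate tour} is a sequence of $k$ candidates, one from each region, in any order. Its length is that of the closed polygon through them. Every point of $R_i$ is within $1/m$ of a candidate of $R_i$, so some candidate tour has length at most $L^*+2k/m$.

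\begin{definition}
A \textbf{cluster} is a nonempty set consisting of all regions whose anchors lie in some axis-parallel rectangle. A \textbf{split} divides a cluster into two clusters whose anchors are separated by an axis-parallel line.

Given a candidate tour, a \textbf{run} of a cluster is a maximal stretch of consecutive entries that belong to its regions. A cluster is \textbf{simple} if it has at most $9m$ runs, and either consists of one region or has a split into two simple clusters. The candidate tour is \textbf{simple} if the cluster of all regions is.
\end{definition}

We will show that there is a nearly optimal simple tour, and that dynamic programming finds a tour at least as short as every simple one.

\subsection{Random Cuts}\label{sec:cuts}

Take a square grid of spacing $\eta$ and a rectangle $B$ that is a union of its cells. Insert the grid lines that pass through the interior of $B$ one at a time, in uniformly random order. The rectangles into which $B$ is divided at any stage are the \textbf{windows}. The first window is $B$, and the last ones are the cells.

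When a line is inserted, the earlier lines divide its part in the interior of $B$ into open segments, its \textbf{cuts}. Each cut divides one window into two. The cuts are pairwise disjoint, and each side of a window, without its endpoints, lies in a single cut or in $\partial B$. Call a segment of a grid line \textbf{intact} if it is contained in one cut of that line.

\begin{lemma}\label{lem:intact}
A closed segment of length $\lambda>0$ on a grid line is intact with probability at most $\eta/\lambda$.
\end{lemma}

\begin{proof}
We may assume that it lies in the interior of $B$. It meets $t\ge\lambda/\eta-1$ perpendicular grid lines, and it is intact exactly if its own line precedes all of them. This has probability $1/(t+1)$.
\end{proof}

Suppose that a family of $N$ \textbf{marks} is placed on the lines before the order is drawn. Each mark belongs to one line, and marks may coincide. Number the marks of each line $x_0,x_1,\dots$ from one end to the other. Each complete sequence $x_{jm},x_{jm+1},\dots,x_{(j+1)m}$ is a \textbf{block}, so consecutive blocks share one mark. When we speak of the length of a block or call it intact, we refer to the segment between its first and last mark.

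\begin{lemma}\label{lem:blocks}
For any positive integer $m$, the following hold.
\begin{enumerate}[(a)]
\item The expected total length of the intact blocks is at most $\eta N/m$.
\item A cut that contains no block has fewer than $2m$ marks. On any other cut, the intact blocks are consecutive, with fewer than $m$ marks of the cut before them and fewer than $m$ after them.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $N/m$ blocks, and each contributes at most $\eta$ in expectation by Lemma~\ref{lem:intact}. For (b), the indices of the marks on a cut form an interval. The intact blocks extend from the first to the last multiple of $m$ in this interval.
\end{proof}

\subsection{Patching}

\begin{theorem}\label{thm:structure}
If there is a candidate tour of length $L$, then there is a simple candidate tour of length at most $L+\Oh((L+k)/m)$.
\end{theorem}

\begin{proof}
Number the regions so that the tour is $p_1,\dots,p_k$ with $p_i\in R_i$. Consider the cycle
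\[
T=(p_1,a_1,p_1,\ p_2,a_2,p_2,\ \dots,\ p_k,a_k,p_k),
\]
where all $3k$ entries count as different vertices. The detour $p_i,a_i,p_i$ is the \textbf{leash} of $R_i$; it has length at most $2$.

Choose $\eta\le1$ so small that no cell can contain two anchors. Translate the grid so that its lines avoid the vertices of $T$ and its nodes avoid $T$, and let $B$ contain $T$ in its interior. Place a mark for each crossing of an edge of $T$ with a grid line. The marks from leashes form one family, the other marks form a second family, and each family has its own blocks.

An edge of length $\lambda$ has at most $2\lambda/\eta+2$ crossings, so there are at most $(2L+10k)/\eta$ marks. By Lemma~\ref{lem:blocks}(a), we can fix an order of the lines for which the intact blocks of both families have total length
\[
\Lambda\le(2L+10k)/m.
\]

\step{Rewiring.}
At each mark $x$, subdivide its edge by two vertices $x^-$ and $x^+$, joined by a \textbf{link} of length zero. We regard $x^-$ as lying in the cell to the left of or below the line, and $x^+$ as lying in the cell on the other side. Thus only links join different cells.

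For each intact block, with its marks renamed $x_0,\dots,x_m$, do the following for $j=1,\dots,m$:
\begin{quote}
Delete the link at $x_j$. Add the edges $x_{j-1}^-x_j^-$ and $x_{j-1}^+x_j^+$, twice each if $j$ is odd and once each if $j$ is even.
\end{quote}
As $m$ is even, this leaves the degrees of $x_m^\pm$ unchanged and raises those of the other $x_j^\pm$ by $2$. The two ends of a deleted link are adjacent to the two vertices of the preceding mark, so by induction along the line they are still connected to each other. The resulting multigraph $H$ is therefore connected and Eulerian. It is at most $4\Lambda$ longer than $T$.

Each anchor has degree $2$ in $H$. Order the regions as their anchors appear on an Euler tour of $H$.

\step{Runs.}
We count the edges of $H$ with exactly one end in a given window $W$. By Lemma~\ref{lem:blocks}(b), fewer than $2m$ links of each family remain on any cut. So fewer than $16m$ links leave $W$.

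Now suppose that an added edge leaves $W$, and that it runs along, say, a vertical line $\ell$. Its ends lie in the same column of cells next to $\ell$, so it crosses the line through the top or bottom side of $W$. Since the edge is part of an intact block, $\ell$ was inserted before that line, and hence does not pass through the interior of $W$. The edge therefore runs through a corner of $W$, on the side of $\ell$ facing $W$. With four corners, two directions, two families and multiplicity at most two, there are at most $32$ such edges.

The Euler tour thus enters $W$ at most $8m+16$ times, and the regions anchored in $W$ have at most $8m+17\le9m$ runs. A cell contains at most one anchor, and any other window is divided into two windows. By induction on the size of $W$, the regions anchored in $W$, if there are any, form a simple cluster. Taking $W=B$, every candidate tour in our order is simple.

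\step{Length.}
Call a leash \textbf{broken} if it has a mark in an intact block. A leash has at most two marks on a line, and they are within distance $1$ of its region. A block of leash marks thus involves $j>m/2\ge C$ leashes, and by Lemma~\ref{lem:pack} it has length at least $j/C$. Hence at most $C\Lambda$ leashes are broken.

An unbroken leash is a path in $H$ whose inner vertices have degree $2$. The Euler tour traverses it in one piece, from the point $p_i$ back to the point $p_i$. Omit this piece and visit $R_i$ at $p_i$. If the leash of $R_i$ is broken, visit $R_i$ at $a_i$. After shortcutting, we have a candidate tour in the required order, of length at most $L+4\Lambda+2C\Lambda$.
\end{proof}

\subsection{Dynamic Programming}

\begin{lemma}\label{lem:dp}
With $(km)^{\Oh(m)}$ operations on the distances between candidates, one can find a candidate tour that is no longer than any simple candidate tour.
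\end{lemma}

\begin{proof}
A \textbf{partial tour} of a cluster $S$ is a set of at most $9m$ vertex-disjoint paths whose vertices are exactly one candidate from each region of $S$. A path may be a single vertex. The \textbf{type} of a partial tour is the set of the endpoint pairs of its paths.

Process the clusters by increasing size, and store the shortest partial tour found for each cluster and type. For a single region, store all its candidates. For a larger cluster, try every split, every pair of partial tours stored for the two parts, and every way of joining their paths end to end into at most $9m$ paths. Finally, for the cluster of all regions, close up each stored partial tour that is a single path, and return the shortest result. There are $\Oh(k^4)$ clusters, $\Oh(k)$ splits of each, $(km)^{\Oh(m)}$ types and $m^{\Oh(m)}$ ways of joining.

Fix a simple candidate tour. The runs of a simple cluster $S$ form a partial tour $P_S$. We claim that the table contains a partial tour of $S$ that has the same type and is no longer. This is clear if $|S|=1$. Otherwise, split $S$ into simple clusters $S'$ and $S''$. Then $P_S$ consists of $P_{S'}$, $P_{S''}$ and some edges between their endpoints. By induction, we can replace $P_{S'}$ and $P_{S''}$ with stored partial tours of the same types without increasing the length. The result has the type of $P_S$, and the algorithm tries it. This proves the claim, and the lemma is the case of the cluster of all regions.
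\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
If $k\ge C$, then $k\le CL^*$ by Lemma~\ref{lem:pack}. Apply Theorem~\ref{thm:structure} to a candidate tour of length at most $L^*+2k/m$. It follows that Lemma~\ref{lem:dp} returns a tour of length $(1+\Oh(1/m))L^*$, and a suitable $m=\Oh(1/\eps)$ gives the result. To avoid comparing sums of square roots, run the dynamic program with distances rounded up to multiples of $1/m$; this loses at most another $k/m$.

The case $k=1$ is trivial, and for $2\le k<C$ we use exhaustive search. A tour then meets the boundary of every region, so we try all orders and all choices of one boundary arc per region. Each choice is a semialgebraic minimization problem in which the number of variables, the number of constraints and the degrees are constant. Such problems can be solved exactly in polynomial time \cite{bpr}.
\end{proof}

\section{Guillotine Subdivisions for Unit Disks}\label{sec:grid}

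\subsection{Preliminaries}

We recall the final version of the guillotine property in \cite{spirkl}. In this definition, a window is any axis-parallel rectangle $W$, and a cut is the open segment in which an axis-parallel line meets the interior of $W$.

\begin{definition}[\cite{mitchell-tsp,mitchell-fat,spirkl}]
Let $E$ be the edge set of a plane graph, and let $z_1,\dots,z_\xi$ be, in order, the endpoints of the segments (possibly single points) in which a cut meets $E$. The \textbf{$m$-span} of the cut is the segment $z_mz_{\xi-m+1}$, or is empty if $\xi\le2m-2$. The \textbf{$M$-region-span} is formed in the same way, with $M$ for $m$, from the segments in which the cut meets the regions, using only endpoints interior to $W$.

The cut is \textbf{$m$-good} if $E$ contains its $m$-span. It is \textbf{$M$-region-good} unless two regions meeting its $M$-region-span are visited by $E$ only on opposite sides of its line, the sides being closed half-planes.

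The set $E$ is \textbf{$(m,M)$-guillotine} in $W$ if no edge has its relative interior inside the interior of $W$, or if an $m$-good and $M$-region-good cut divides $W$ into two windows in which $E$ is $(m,M)$-guillotine.
\end{definition}

Let $\eps>0$, and let $k\ge8$ disjoint disks of radius $1$ be given. The parameters in \cite{spirkl} are
\[
m=\max\{\lceil1/\eps\rceil,8\},\qquad
M=\max\{\lceil\tfrac1\eps\log_2\tfrac k\eps\rceil,32\},\qquad
\delta=(2\lceil k/\eps\rceil)^{-2}.
\]
Note that $M\ge m$ and $\delta\le1/4$. Move the center of each disk to a nearest point $c_i$ of $\delta\Z^2$, and call the moved disk $D_i$. Put $\Gamma_i=D_i\cap\delta\Z^2$. The regions are now the polygons $\conv(\Gamma_i)$, while $L^*$ refers to the original disks.

If a curve of length $\lambda$ meets $j$ of the disks, moved or not, then the $j$ original disks lie in its $9/4$-neighborhood. Comparing areas gives $\pi j\le\frac92\lambda+\frac{81}{16}\pi$, and so
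\begin{equation}\label{eq:pack}
j\le2\lambda+6.
\end{equation}
In particular, $k\le8L^*$.

\subsection{Grid}

To keep all vertices on the grid, we fix every possible vertex before choosing the cuts.

\begin{theorem}[{\cite[Theorem 26]{spirkl}}]\label{thm:grid}
For $k\ge8$ disjoint unit disks and the parameters above, there is a connected Eulerian plane multigraph with straight edges and length $(1+\Oh(\eps))L^*$, which has all its vertices in $\delta\Z^2$, has a vertex in each $\Gamma_i$, and is $(m+9,M+24)$-guillotine in its bounding box.
\end{theorem}

\begin{proof}
We use the grid $\eta\Z^2$ with $\eta=\lfloor m/2\rfloor\delta$. The choice of parameters gives $\eta\le\min\{1,\eps\}$ and $\delta/\eta=\Oh(\eps)$. Lines, nodes and cells refer to this grid, and $B$ is large enough to contain the whole construction in its interior.

\step{Rounding.}
Move the point at which an optimal tour visits the $i$th disk by $\Oh(\eta)$ to a node $p_i\in\Gamma_i$, and join these nodes in the same order. This costs $\Oh(k\eta)=\Oh(\eps L^*)$. Subdivide the tour wherever it crosses a line, and round the $\Oh(L^*/\eta)$ new vertices along their lines to $\delta\Z^2$. This costs $\Oh(\delta L^*/\eta)=\Oh(\eps L^*)$. Now each edge lies in a side of a cell or is a chord of a cell.

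As long as two chords $ab$ and $cd$, traversed in these directions, cross, replace them with $ac$ and $bd$ and reverse the tour in between. This shortens the tour and only permutes its vertices, so it ends with a tour $T$ without crossing chords.

\step{Leashes.}
Let $u_i$ be the projection of $c_i$ onto the leftmost vertical line meeting $D_i$, and let $v_i$ be its projection onto the lowest horizontal line meeting $D_i$. Both are in $\Gamma_i$. The leash of $D_i$ consists of shortest paths along the lines from $p_i$ to $u_i$ and to $v_i$, subdivided at all nodes. It has length $\Oh(1)$. Mark each vertex of $T$ and of all leashes on every line through it. This gives a single family of $\Oh(L^*/\eta)$ marks.

On each of the at most $6/\eta$ lines meeting $D_i$, consider the segment of length $m/2$ centered at the projection of $c_i$. Call $D_i$ \textbf{exposed} if one of these segments is intact. By Lemma~\ref{lem:intact}, this has probability at most $12/m$. Together with Lemma~\ref{lem:blocks}(a), we obtain an order of the lines for which the number of exposed disks plus the total length of the intact blocks is $\Oh(L^*/m)=\Oh(\eps L^*)$.

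Add to $T$ two copies of the leash of each exposed disk. Then, for each cut whose intact blocks contain a vertex of this graph, add two copies of the segment between the first and last such vertex. This segment is the \textbf{bridge} of the cut. Subdivide all edges at the vertices lying on them, and call the result $E$.

The graph $E$ is connected and Eulerian, and its length and vertices are as required. It is plane: chords do not cross, bridges lie in disjoint cuts, and the other edges meet transversal lines only at vertices.

\step{The cuts are good.}
On a cut, the endpoints of the intersection with $E$ are vertices of $E$, hence marks, or ends of the cut. We apply Lemma~\ref{lem:blocks}(b). If there is no bridge, there are at most $2m+1$ endpoints, and the $(m+9)$-span is empty. Otherwise, at most $m$ endpoints precede the bridge and at most $m$ follow it, so the bridge contains the $(m+9)$-span.

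Suppose that the $i$th region meets the $(M+24)$-region-span of a cut at a point $z$. The segment from $z$ to either end of the cut meets at least $M/2+12$ regions, because they are convex. By \eqref{eq:pack}, it has length at least $M/4+3\ge m/4+3$. The projection of $c_i$ is within distance $1$ of $z$, so $D_i$ is exposed and $E$ contains $u_i$ and $v_i$. Thus all regions meeting the region-span are visited on the left side of a vertical cut, or on the lower side of a horizontal one. The cut is $(M+24)$-region-good.

\step{Inside a cell.}
The boundary of a cell contains at most $2m$ points of $\delta\Z^2$, so the cell has fewer than $2m$ distinct noncrossing chords. A cut inside the cell that runs along no chord therefore has an empty $(m+9)$-span. Its region-span is empty by \eqref{eq:pack}, as its length is at most $1$. Whenever a window still contains a whole chord, use such a cut through an interior point of that chord. Neither new window contains the chord, so this terminates.

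This shows that $E$ is $(m+9,M+24)$-guillotine in $B$. The same estimates hold when the cuts are clipped to a smaller window, in particular to the bounding box of $E$.
\end{proof}

\section{Conclusion}

A random order of grid lines yields both the PTAS for disk-like regions and the guillotine structure theorem for disjoint unit disks. In the PTAS, this grid and the randomness occur only in the analysis, and the algorithm just joins paths between candidate points. Neither connectivity of the regions nor a bound on their perimeters is needed.

We do not improve on the running time of \cite{bod}, and we treat only the plane. The proof uses comparable sizes twice, each time through Lemma~\ref{lem:pack}: to bound the total length of the leashes by $\Oh(L^*)$, and to pay for the broken ones. It makes no claim about fat regions of arbitrarily varying size.

\end{document}
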